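# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR CRESSIE-READ INTEGRATION OF INTERNAL DATA WITH EXTERNAL SUMMARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression fitted to a small, detailed study can be sharpened with summaries from a much larger one. The paper *Adaptive Robust Integration of Internal Data with External Summaries under Distributional Shift* does this through a Cressie-Read penalty. Its main theorem says that, without shift, the estimator and its multiplier are jointly asymptotically normal, and that the estimator's limiting variance does not depend on the Cressie-Read index. We give a short, complete proof for every index. One deterministic inequality yields consistency of both the estimator and the multiplier, with no population dual problem and no preliminary rates. The multiplier then factors out of the first-order conditions, and one matrix product gives the joint covariance. The proof uses no rank condition and only one derivative of the moment function. We also prove the companion theorem under shift and correct signs in the printed covariance formulas.

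## 1 INTRODUCTION

Biobanks and similar resources often publish regression coefficients while withholding individual records. An investigator with a smaller study and more covariates can turn these coefficients into moment conditions. Anonymous (n.d.), henceforth *the source*, imposes the conditions by reweighting the internal sample at a cost given by a Cressie-Read divergence. It calls the result a distributionally robust optimization (DRO) estimator.

The statistical case for this estimator is source Theorem 2, which gives its limit law without shift and shows that it improves on the internal-only estimator. Source Theorem 3 is the counterpart under shift. However, the dual penalty is a nonlinear function of a sample mean, and the proofs pass through three lemmas on its derivatives, a population inner problem, and a functional delta method. We show that these can all be dropped.

**Related work.** For empirical likelihood (EL), the estimator and its limit law go back to Qin (2000), Chatterjee et al. (2016) and Han and Lawless (2019). Imbens and Lancaster (1994) gave a method-of-moments counterpart. Existing proofs for estimators of this type follow three routes.

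- The source applies general M- and Z-estimation theory to the stacked first-order conditions, as do Dai and Shao (2026) for a related model. The expansion is brief, but it first requires consistency of both coordinates of a saddle point.
- Qin and Lawless (1994) and Newey and Smith (2004) localize in shrinking neighborhoods, establish preliminary rates, and then invert a partitioned matrix. Broniatowski and Keziou (2012) extend this theory to general divergences and to misspecification. In these works the moments identify the parameter, which they do not here.
- Hjort et al. (2018) combine a parametric likelihood with EL. They use a uniform quadratic approximation of the dual, weak convergence of a local process, and a population profile criterion.

**Our approach.** The penalty is nonnegative, so consistency only requires it to be small at one point, the true parameter. Its behavior elsewhere need not be studied. The inequality that makes it small there also forces the estimated multiplier to zero.

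The ingredients have antecedents. The normalization of the dual function is that of Newey and Smith (2004). Our inequality is a deterministic form of the multiplier bounds in Owen (1990) and Newey and Smith (2004, Lemma A2), using concavity in the manner of Hjort and Pollard (1993). Owen, and Newey and Smith, also write the inner equation as a weighted linear equation. Consistency of near-maximizers of a likelihood is due to Wald (1949). Splitting a saddle-point matrix into a positive and a skew-symmetric part is familiar in numerical linear algebra (Benzi et al., 2005). We claim no new limit law. Our contributions are:

- We prove source Theorem 2, including consistency, from one elementary lemma and with no case distinction in the index (Theorem 1).
- We prove source Theorem 3 with a one-variable Taylor expansion in place of its functional calculus (Theorem 2).
- We show that the same lemma gives existence of the estimator and allows unbounded moment functions (Appendix C).

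## 2 METHODS

**Problem setup.** The internal data $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are i.i.d., with conditional density $f_{\beta^\star}(Y\mid X,Z)$. Here $\beta^\star$ is interior to a parameter set $\mathcal B\subset\mathbb R^d$. The external summary $\theta^\star$ is treated as fixed and comes with an estimating function $h$ taking values in $\mathbb R^q$. Put

$$
\ell_i(\beta)=\log f_\beta(Y_i\mid X_i,Z_i),\qquad s_i=\nabla\ell_i,\qquad
u_i(\beta)=\int h(y,X_i;\theta^\star)f_\beta(y\mid X_i,Z_i)\,dy,
$$

$$
J=-\mathbb E\nabla^2\ell_i(\beta^\star),\qquad G=\mathbb E\nabla u_i(\beta^\star),\qquad S=\mathbb E\,u_i(\beta^\star)u_i(\beta^\star)^\top .
$$

Bars denote sample averages, and $\bar S(\beta)=n^{-1}\sum_i u_i(\beta)u_i(\beta)^\top$. We abbreviate "with probability tending to one" to w.h.p. *No shift* means $\mathbb E u_i(\beta^\star)=0$.

### 2.1 FORMULATION AND NORMALIZED DUAL

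For an index $k\notin\{0,-1\}$, the source's dual penalty is

$$
H_k(\lambda,\beta)=\frac{n}{k(k+1)}\Big[\frac1n\sum_i\{1+\lambda^\top u_i(\beta)\}^{k/(k+1)}\Big]^{k+1}.
$$

The two remaining cases are $H_0=\sum_i\log(1+\lambda^\top u_i)$ and $H_{-1}=-n\log(n^{-1}\sum_i e^{\lambda^\top u_i/2})$. A multiplier is *admissible* if $1+\lambda^\top u_i(\beta)>0$ for all $i$. When $k=-1$, every multiplier is admissible. Only admissible multipliers are considered below.

Fix a neighborhood $\Lambda$ of $0$, possibly $\mathbb R^q$, and define

$$
L_n(\beta,\lambda)=-\bar\ell(\beta)+n^{-1}\{H_k(\lambda,\beta)-H_k(0,\beta)\},\qquad
Q(\beta)=\sup_{\lambda\in\Lambda}L_n(\beta,\lambda).
$$

The subtracted term is a constant. As in the source's proof, the *DRO estimator* is a solution $(\hat\beta,\hat\lambda)$ of the first-order conditions $\nabla L_n=0$ for which $\hat\beta$ minimizes $Q$.

Write $\lambda=c\eta$, with $c$, $\rho$ and $g$ as in Table 1. Substitution gives

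$$
L_n(\beta,c\eta)=-\bar\ell(\beta)+g\{R(\eta,\beta)\},\qquad
R(\eta,\beta)=\frac1n\sum_i\rho\{\eta^\top u_i(\beta)\}. \tag{1}
$$

Table 1: Normalized form of the penalty.

| Index | $c$ | $\rho(t)$ | $g(x)$ |
|---|---|---|---|
| $k\ne0,-1$ | $k+1$ | $\{(1+ct)^{k/c}-1\}/k$ | $\{(1+kx)^{k+1}-1\}/\{k(k+1)\}$ |
| $k=0$ | $1$ | $\log(1+t)$ | $x$ |
| $k=-1$ | $-2$ | $1-e^{-t}$ | $-\log(1-x)$ |

We have $\rho'(t)=(1+ct)^{-1/c}$ on $\{1+ct>0\}$, except that $\rho'(t)=e^{-t}$ on $\mathbb R$ when $k=-1$. In every row, $g'(x)=(1+kx)^k$ on the interval $\{1+kx>0\}$, which contains the range of $\rho$. Hence both functions are smooth, and

$$
\rho(0)=g(0)=0,\qquad \rho'(0)=-\rho''(0)=g'(0)=1,\qquad \rho''<0<g'. \tag{2}
$$

The proofs use nothing else about the Cressie-Read family.

### 2.2 ASYMPTOTIC PROPERTIES

**Theorem 1** (Joint limit without shift; source Theorem 2). *Let $k\in\mathbb R$, let Assumption A1 in Appendix A hold, and suppose $\mathbb E u_i(\beta^\star)=0$. Then the DRO estimator satisfies*

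$$
\sqrt n\begin{pmatrix}\hat\beta-\beta^\star\\ \hat\lambda\end{pmatrix}
\xrightarrow{d}\mathcal N\left(0,\begin{bmatrix}(J+G^\top S^{-1}G)^{-1}&0\\0&c^2(S+GJ^{-1}G^\top)^{-1}\end{bmatrix}\right). \tag{3}
$$

*The same holds for any other solution of the first-order conditions with $\hat\beta\xrightarrow{p}\beta^\star$. With $C=G/c$ and $\Omega_1=\Omega_2=S/c^2$, the covariance in Eq. 3 equals*

$$
\begin{bmatrix}J&C^\top\\-C&\Omega_2\end{bmatrix}^{-1}
\begin{bmatrix}J&0\\0&\Omega_1\end{bmatrix}
\begin{bmatrix}J&C^\top\\-C&\Omega_2\end{bmatrix}^{-\top}. \tag{4}
$$

*Remark* 1. The matrices $C,\Omega_1,\Omega_2$ are those used in the source's proof. Indeed, by Eq. 1, at $\lambda=0$,

$$
\nabla_\lambda L_n=\bar u/c,\qquad \nabla^2_{\lambda\beta}L_n=\nabla\bar u/c,\qquad -\nabla^2_{\lambda\lambda}L_n=(\bar S-k^2\bar u\bar u^\top)/c^2 .
$$

At $\beta^\star$, the first has variance $\Omega_1/n$, and the others converge to $C$ and $\Omega_2$. The source's matrices $A=J+C^\top\Omega_2^{-1}C$ and $V=J+C^\top\Omega_2^{-1}\Omega_1\Omega_2^{-1}C$ both equal $J+G^\top S^{-1}G$. Its marginal variance $A^{-1}VA^{-1}$ is therefore the first block of Eq. 3. This is free of $k$ and at most $J^{-1}$.

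*Remark* 2. The printed statement of source Theorem 2 needs two repairs. It first defines $\Omega_1$ through $\nabla u_i$, although its conclusion and proof use $S/c^2$. It also has $-C^\top$ where Eq. 4 has $C^\top$. With $W=G^\top S^{-1}G$, that sign would make the first block $(J-W)^{-1}(J+W)(J-W)^{-1}$, when defined. This contradicts the theorem's own marginal variance $(J+W)^{-1}$ unless $G=0$. In coordinates where $J=I$, the two have eigenvalues $(1+w)/(1-w)^2$ and $1/(1+w)$, which agree only at $w=0$.

**The limit under distributional shift.** Let $\vartheta=(\beta,\lambda)$ and $m_i(\vartheta)=\rho\{\lambda^\top u_i(\beta)/c\}$. Then $L_n=-\bar\ell+g(\bar m)$ has population version $L=-\mathbb E\ell_i+g(\mathbb E m_i)$. Let $\vartheta^\dagger=(\beta^\dagger,\lambda^\dagger)$ be its stationary point. Evaluating everything at $\vartheta^\dagger$, put $\mu=\mathbb E m_i$ and

$$
C^\dagger=\nabla^2_{\lambda\beta}L,\qquad \Omega_2^\dagger=-\nabla^2_{\lambda\lambda}L,\qquad
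A^\dagger=\nabla^2_{\beta\beta}L+C^{\dagger\top}(\Omega_2^\dagger)^{-1}C^\dagger,
$$

$$
\begin{pmatrix}-a_i\\ b_i\end{pmatrix}
=-\nabla_\vartheta\ell_i+g'(\mu)\nabla_\vartheta m_i+g''(\mu)(m_i-\mu)\,\mathbb E\nabla_\vartheta m_i ,
\qquad a_i\in\mathbb R^d,\ b_i\in\mathbb R^q. \tag{5}
$$

**Theorem 2** (Limit under shift; source Theorem 3). *Let Assumption A2 in Appendix B hold, and let $(\hat\beta,\hat\lambda)\in\Theta$ solve the first-order conditions w.h.p. Then*

$$
\sqrt n(\hat\beta-\beta^\dagger)\xrightarrow{d}
\mathcal N\Big(0,\ (A^\dagger)^{-1}\operatorname{Var}\{a_i-C^{\dagger\top}(\Omega_2^\dagger)^{-1}b_i\}(A^\dagger)^{-1}\Big).
$$

*Remark* 3. Expanding the middle variance gives the source's four-term formula, with $K^\dagger=\operatorname{Var}(a_i)$, $\Omega_1^\dagger=\operatorname{Var}(b_i)$ and $K_{sg}^\dagger=-\operatorname{Cov}(b_i,a_i)$. Relative to the definitions in source Theorem A6, $K_{sg}^\dagger$ must be transposed and negated, and $C^\dagger_{\beta\beta}$ must be negated.

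## 3 DISCUSSION

Table 2 shows where the proof of Theorem 1 saves work. The main saving is in localization, where two uses of Lemma A1 replace the analysis of the profiled objective.

Table 2: Earlier arguments and their replacements.

| Task | Earlier proofs | This proof |
|---|---|---|
| Consistency of $\hat\beta$ | Population inner problem and convergence of the profiled objective (source; Hjort et al.), or shrinking neighborhoods (Qin and Lawless; Newey and Smith) | Lemma A1 at $\beta^\star$ |
| Control of $\hat\lambda$ | A preliminary rate (Qin and Lawless; Newey and Smith; Hjort et al.); left implicit in the source | Lemma A1 at $\hat\beta$ |
| Linearization | Hessian blocks of $H_k$, with $k=-1$ treated apart (source), or a limit process (Hjort et al.) | Factor out the multiplier |
| Joint covariance | Partitioned inverse | One matrix product |

The shorter argument also needs less. The source assumes that the $q\times d$ matrix $G$ has full column rank, which is impossible when $q<d$. Its expansion also involves second derivatives of $u_i$, although only first derivatives are assumed. Theorem 1 uses neither. Theorem 2 is ordinary Z-estimation once Eq. 1 is available, and there we claim a simplification only over the source.

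**Future directions.** Lemma A1 is deterministic and has no explicit dependence on dimension, so it may help when the number of summaries grows with $n$. We have not examined the source's empirical Bayes and ensemble estimators.

## REFERENCES

Anonymous (n.d.). Adaptive robust integration of internal data with external summaries under distributional shift. Manuscript.

Benzi, M., Golub, G. H. and Liesen, J. (2005). Numerical solution of saddle point problems. *Acta Numerica* 14, 1–137.

Broniatowski, M. and Keziou, A. (2012). Divergences and duality for estimation and test under moment condition models. *J. Statist. Plann. Inference* 142. arXiv:1002.0730.

Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *J. Amer. Statist. Assoc.* 111, 107–117.

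Dai, C.-S. and Shao, J. (2026). Fused multinomial logistic regression utilizing summary-level external machine-learning information. arXiv:2604.03939.

Han, P. and Lawless, J. F. (2019). Empirical likelihood estimation using auxiliary summary information with different covariate distributions. *Statistica Sinica* 29, 1321–1342.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2018). Hybrid combinations of parametric and empirical likelihoods. *Statistica Sinica* 28. arXiv:2602.18651.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report. arXiv:1107.3806.

Imbens, G. W. and Lancaster, T. (1994). Combining micro and macro data in microeconometric models. *Rev. Econ. Stud.* 61, 655–680.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

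Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.

Qin, J. (2000). Combining parametric and empirical likelihoods. *Biometrika* 87, 484–490.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* 22, 300–325.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

## APPENDIX A  PROOF OF THEOREM 1

**Assumption A1** (Regularity without shift). *There is a closed ball $U\subset\mathcal B$ centered at $\beta^\star$ for which the following hold.*

*(a) (Likelihood) $\ell_i$ is $C^2$ on $U$, $\mathbb E\sup_U\|\nabla^2\ell_i\|<\infty$, $\mathbb E\{s_i(\beta^\star)\mid X_i,Z_i\}=0$, and $\operatorname{Var}s_i(\beta^\star)=J\succ0$.*

*(b) (Identification) For each $\varepsilon>0$ there is $\delta>0$ such that $\sup_{\|\beta-\beta^\star\|\ge\varepsilon}\bar\ell(\beta)\le\bar\ell(\beta^\star)-\delta$ w.h.p.*

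*(c) (Moments) $u_i$ is $C^1$ on $U$, $\mathbb E\sup_U\|\nabla u_i\|<\infty$, and $S\succ0$.*

*(d) (Positivity) $\sup_U\|u_i\|\le B$ almost surely, for a constant $B$.*

These are the source's conditions written out, without its rank condition. Parts (a) and (c) are its likelihood regularity, smoothness and moment conditions. Part (d) is equivalent to its requirement that $1+\lambda^\top u_i(\beta)>0$ near $(0,\beta^\star)$: take $\lambda$ of a small fixed length, opposite to $u_i(\beta)$.

Part (b) is the likelihood identification invoked in the source's consistency step, and it concerns the internal model alone. It is immediate if $\mathcal B$ is compact and $\bar\ell$ converges uniformly to a continuous function with unique maximizer $\beta^\star$. For a concave log-likelihood it follows from (a) without compactness: Taylor's formula gives it on small spheres, and concavity carries it outward.

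Besides the central limit theorem and Slutsky's lemma, we use the uniform law of large numbers (ULLN; Newey and McFadden, 1994, Lemma 2.4). It states that if $F_i$ are i.i.d. continuous random functions on a compact Euclidean set with $\mathbb E\sup\|F_i\|<\infty$, then $\mathbb EF_i$ is continuous and $\sup\|\bar F-\mathbb EF_i\|\xrightarrow{p}0$. On $U$ it applies to $\nabla s_i$, $u_i$, $\nabla u_i$ and $u_iu_i^\top$.

### A.1 A DETERMINISTIC INEQUALITY

By Eq. 2, there is $t_0>0$ such that $\rho$ is defined and satisfies $\rho(t)\le t-t^2/4$ on $[-t_0,t_0]$. Put $r=t_0/B$, and let $\sigma(\beta)$ be the least eigenvalue of $\bar S(\beta)$.

**Lemma A1** (Small moments force small multipliers). *If $\beta\in U$ and $R(\eta,\beta)\ge0$, then*

$$
\sigma(\beta)\min(\|\eta\|,r)\le4\|\bar u(\beta)\|.
$$

*Proof.* Let $v$ be the point of the segment $[0,\eta]$ with norm $\min(\|\eta\|,r)$. Since $R(\cdot,\beta)$ is concave and vanishes at $0$, and since $|v^\top u_i|\le t_0$,

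$$
0\le R(v,\beta)\le v^\top\bar u-\tfrac14v^\top\bar Sv\le\|v\|\big(\|\bar u\|-\tfrac14\sigma\|v\|\big).\qquad\square
$$

### A.2 PROOF OF THEOREM 1

*Proof.* Write $\Delta=\hat\beta-\beta^\star$ and $\hat\eta=\hat\lambda/c$. By the ULLN, $\bar u(\beta_n)\xrightarrow{p}0$ and $\bar S(\beta_n)\xrightarrow{p}S\succ0$ whenever $\beta_n\xrightarrow{p}\beta^\star$.

**Consistency.** Apply Lemma A1 at $\beta^\star$. W.h.p., every $\eta$ with $R(\eta,\beta^\star)\ge0$ has $\|\eta\|<r$. Since $\rho(t)\le t$, it follows that $\sup_\eta R(\eta,\beta^\star)\le r\|\bar u(\beta^\star)\|$. Therefore

$$
-\bar\ell(\hat\beta)=L_n(\hat\beta,0)\le Q(\hat\beta)\le Q(\beta^\star)\le-\bar\ell(\beta^\star)+g\{r\|\bar u(\beta^\star)\|\}. \tag{6}
$$

The last term is $o_p(1)$, so (b) gives $\Delta\xrightarrow{p}0$. From here on we use only this fact and the first-order conditions.

As $g'>0$, the point $\hat\eta$ is stationary for the concave function $R(\cdot,\hat\beta)$. Thus $R(\hat\eta,\hat\beta)\ge R(0,\hat\beta)=0$, and Lemma A1 at $\hat\beta$ gives $\hat\eta\xrightarrow{p}0$. By (d), the numbers $t_i=\hat\eta^\top u_i(\hat\beta)$ satisfy $\max_i|t_i|\xrightarrow{p}0$.

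**Factoring out the multiplier.** By the mean value theorem, $\rho'(t_i)=1-\kappa_it_i$, where $\kappa_i$ is a value of $-\rho''$ between $0$ and $t_i$. The condition in $\beta$, and the condition $\sum_i\rho'(t_i)u_i=0$ in $\eta$, are then exactly

$$
\bar s(\hat\beta)=\Big\{\frac{g'(R)}n\sum_i\rho'(t_i)\nabla u_i\Big\}^{\!\top}\hat\eta,\qquad
\bar u(\hat\beta)=\Big\{\frac1n\sum_i\kappa_iu_iu_i^\top\Big\}\hat\eta,
$$

with all terms evaluated at $(\hat\eta,\hat\beta)$. By Eq. 2, the weights $g'(R)$, $\rho'(t_i)$ and $\kappa_i$ tend to $1$ in probability, uniformly in $i$. By the envelope conditions and the ULLN, the two matrices in braces tend to $G$ and $S$.

Integrating along $[\beta^\star,\hat\beta]$ and using the ULLN also gives

$$
\bar s(\hat\beta)=\bar s(\beta^\star)-\{J+o_p(1)\}\Delta,\qquad \bar u(\hat\beta)=\bar u(\beta^\star)+\{G+o_p(1)\}\Delta .
$$

Hence

$$
\{M+o_p(1)\}\sqrt n\begin{pmatrix}\Delta\\ \hat\eta\end{pmatrix}
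=\sqrt n\begin{pmatrix}\bar s(\beta^\star)\\ \bar u(\beta^\star)\end{pmatrix},
\qquad M=\begin{bmatrix}J&G^\top\\-G&S\end{bmatrix}. \tag{7}
$$

**Joint limit.** The score has conditional mean zero given $(X_i,Z_i)$, and $u_i$ is a function of $(X_i,Z_i)$, so the two are uncorrelated. The right side of Eq. 7 therefore converges in law to $\mathcal N(0,D)$, where $D=\operatorname{diag}(J,S)$. Since $M-D$ is skew-symmetric, the cross terms cancel in the product

$$
M^\top D^{-1}M=\begin{bmatrix}J+G^\top S^{-1}G&0\\0&S+GJ^{-1}G^\top\end{bmatrix}\succ0 .
$$

Thus $M$ is invertible. By Slutsky's lemma, $\sqrt n(\Delta,\hat\eta)$ has a centered normal limit with covariance $M^{-1}DM^{-\top}=(M^\top D^{-1}M)^{-1}$. Substituting $\hat\lambda=c\hat\eta$ gives Eq. 3. Making the same substitution in Eq. 7, and dividing its second row by $c$, gives Eq. 4. $\square$

## APPENDIX B  PROOF OF THEOREM 2

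The source's full statement under shift (its Lemma A6 and Theorem A6) assumes smoothness, integrability, a uniform law and a unique interior population solution. Its formula also inverts two matrices. We make these conditions explicit.

**Assumption A2** (Regularity under shift). *On a neighborhood of a compact set $\Theta$, the functions $\ell_i$ and $m_i$ are almost surely defined and $C^2$, and they and their first two derivatives have integrable envelopes. The only zero of $\nabla L$ in $\Theta$ is an interior point $\vartheta^\dagger$. At that point $s_i$, $m_i$ and $\nabla m_i$ are square integrable, and $\Omega_2^\dagger$ and $A^\dagger$ are invertible.*

*Proof of Theorem 2.* **Consistency.** By the chain rule and the ULLN, $\nabla L_n$ and $\nabla^2L_n$ converge in probability to $\nabla L$ and $\nabla^2L$, uniformly on $\Theta$. Hence $\nabla L(\hat\vartheta)\xrightarrow{p}0$. Compactness and uniqueness of the zero give $\hat\vartheta\xrightarrow{p}\vartheta^\dagger$.

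**Linearization.** At $\vartheta^\dagger$ we have

$$
\nabla L_n=-\nabla\bar\ell+g'(\bar m)\nabla\bar m,\qquad g'(\bar m)=g'(\mu)+g''(\mu)(\bar m-\mu)+o_p(n^{-1/2}).
$$

So $\nabla L_n(\vartheta^\dagger)$ equals the average of the vectors in Eq. 5, up to $o_p(n^{-1/2})$. These vectors are i.i.d. and square integrable, with mean $\nabla L(\vartheta^\dagger)=0$. Integrating $\nabla^2L_n$ along $[\vartheta^\dagger,\hat\vartheta]$, and negating the second row, gives

$$
\left\{\begin{bmatrix}\nabla^2_{\beta\beta}L&C^{\dagger\top}\\-C^\dagger&\Omega_2^\dagger\end{bmatrix}+o_p(1)\right\}
\sqrt n(\hat\vartheta-\vartheta^\dagger)=\sqrt n\begin{pmatrix}\bar a\\ \bar b\end{pmatrix}+o_p(1).
$$

The limiting matrix is invertible because $\Omega_2^\dagger$ and its Schur complement $A^\dagger$ are. Thus $\sqrt n(\hat\vartheta-\vartheta^\dagger)=O_p(1)$. Subtracting $C^{\dagger\top}(\Omega_2^\dagger)^{-1}$ times the second row from the first leaves

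$$
A^\dagger\sqrt n(\hat\beta-\beta^\dagger)=\sqrt n\{\bar a-C^{\dagger\top}(\Omega_2^\dagger)^{-1}\bar b\}+o_p(1).
$$

The central limit theorem completes the proof. $\square$

## APPENDIX C  FURTHER CONSEQUENCES OF LEMMA A1

The following two statements go beyond the source and are not used above.

**Proposition A1** (Existence). *Under Assumption A1 and no shift, the DRO estimator exists w.h.p.*

*Proof.* Decrease $t_0$ so that $c\eta\in\Lambda$ whenever $\|\eta\|\le r$. By the ULLN, there is a smaller closed ball $U'$ about $\beta^\star$ on which, w.h.p., $4\|\bar u\|<r\sigma$ throughout. For $\beta\in U'$, Lemma A1 then gives $R(\eta,\beta)<0$ whenever $\|\eta\|\ge r$. So $R(\cdot,\beta)$ has a maximizer $\eta(\beta)$ of norm less than $r$.

The Hessian of $R(\cdot,\beta)$ is negative definite, so this maximizer is unique, and it is $C^1$ in $\beta$ by the implicit function theorem. Thus $Q$ is $C^1$ on $U'$, and $\nabla Q(\beta)$ is the partial gradient $\nabla_\beta L_n$ at $(\beta,c\eta(\beta))$.

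Finally, $Q\ge-\bar\ell$, the last inequality of Eq. 6, and (b) show that w.h.p. $Q>Q(\beta^\star)$ outside the interior of $U'$. The minimum of $Q$ is therefore attained in that interior, where both first-order conditions hold. $\square$

**Proposition A2** (Unbounded moment functions). *Eq. 3 remains valid for the DRO estimator if (d) is replaced by $\mathbb E\sup_U\|u_i\|^2<\infty$.*

*Proof.* The moment condition gives $B_n:=\max_{i\le n}\sup_U\|u_i\|=o_p(\sqrt n)$. Lemma A1 holds with $r=t_0/B_n$, and $\sqrt n\,r\xrightarrow{p}\infty$. Consequently, if $\beta_n\xrightarrow{p}\beta^\star$ and $\bar u(\beta_n)=O_p(n^{-1/2})$, then all $\eta$ with $R(\eta,\beta_n)\ge0$ are uniformly $O_p(n^{-1/2})$.

Taking $\beta_n=\beta^\star$ improves the last term of Eq. 6 to $O_p(n^{-1})$. Thus $\Delta\xrightarrow{p}0$, and Taylor's formula turns Eq. 6 into

$$
\tfrac12\Delta^\top\{J+o_p(1)\}\Delta\le\Delta^\top\bar s(\beta^\star)+O_p(n^{-1}).
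$$

Hence $\Delta$, and then $\bar u(\hat\beta)$, are $O_p(n^{-1/2})$. Taking $\beta_n=\hat\beta$ gives $\max_i|t_i|\le B_n\|\hat\eta\|=o_p(1)$. The last two steps of Appendix A.2 now apply unchanged. $\square$
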